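\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{{\bar x}}
\newcommand{\csd}{\bar\partial}
\newcommand{\hcsd}{\bar\partial^\infty}
\newcommand{\rsd}{\hat\partial}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title[Gradient Sampling Beyond Directionally Lipschitz Functions]{Convergence of Perturbed Gradient Sampling on Non-Lipschitz Functions: Stationary Points and Local Minimizers}
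\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gradient sampling algorithm is modified in an arbitrarily small fraction of its iterations. These iterations return to the initial sampling radius and use only the sampled gradients, each with an arbitrarily small random relative error. The resulting method needs no Lipschitz hypothesis, directional or otherwise. If the objective is continuous, almost everywhere differentiable and absolutely continuous on lines, then, with probability one, the regular subderivative at every cluster point is nonnegative in all nonzero directions. If the objective is continuous and semialgebraic, or locally definable, then every cluster point is a local minimizer. This applies to the spectral abscissa and spectral radius of any analytic matrix family, whatever its Jordan structure. Examples show that the first result fails if either the perturbation or the absolute continuity is removed.
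\end{abstract}

\maketitle

\section{Introduction}

The gradient sampling (GS) algorithm of Burke, Lewis and Overton \cite{BLO05} searches along the negative of the shortest vector in the convex hull of gradients sampled near the current iterate. Its standard convergence theorem is due to Kiwiel \cite{Kiw07}; see also \cite{BCLOS}. If $f$ is locally Lipschitz, and continuously differentiable on an open set of full measure, then cluster points are almost surely Clarke stationary. Burke and Lin \cite[Theorem 5]{BL21} extended the theory to continuous, directionally Lipschitz functions with the same smoothness. Their theorem admits one more outcome: the sampling radius stops decreasing, and the iterates converge to a point $\bx$ at which
\begin{equation}\label{eq:BL}
\csd f(\bx)=\emptyset,\qquad 0\in\csd f(\bx),\qquad\text{or}\qquad
-\proj_{\csd f(\bx)}(0)\notin\intr(\hcsd f(\bx))^* .
\end{equation}
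They ask whether a different search direction avoids the third possibility. They also point out that nonsymmetric spectral functions, for which the method was devised, lie outside their class.

We consider a variant in which, with a probability $\pi>0$, an iteration uses slightly perturbed gradients sampled at the initial radius. Both $\pi$ and the relative size $\sigma$ of the perturbation may be as small as one likes. Theorem \ref{thm:main} gives three almost sure statements about every cluster point $\bx$.
\begin{enumerate}[label=(\Alph*)]
\item The alternative \eqref{eq:BL} holds for any continuous, almost everywhere differentiable $f$.
\item If $f$ is also absolutely continuous on lines, then there is no direction of descent at $\bx$ for the regular subderivative. Directional Lipschitz continuity is not needed, and when it is present we obtain $0\in\csd f(\bx)$.
\item If $f$ is definable near $\bx$, then $\bx$ is a local minimizer.
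\end{enumerate}
Some change to the algorithm is unavoidable: Example \ref{ex:exact} shows that (B) is false with exact gradients.

The analysis in \cite{BL21} rests on the approximation of $\csd f(\bx)$ by convex hulls of nearby gradients \cite[Corollary 6.1]{BLO02}; see also \cite{DIL15}. That approximation assumes a pointed horizon cone. Without pointedness there are very long, nearly opposite gradients, and slight tilts of these can decide the shortest vector in the hull. A small relative error can undo such tilts. This leads to Theorem \ref{thm:approx}, which is our main tool. For (C) we apply it along a curve leaving $\bx$, rather than at $\bx$ itself.

Later work on gradient sampling, such as \cite{Geb23,BCM25,BCZ26}, concerns locally Lipschitz objectives and Clarke or Goldstein stationarity. In \cite{BCZ26} gradient errors are uncontrolled, and they limit the accuracy that can be guaranteed. Two features of our variant have precedents. The truncated line search is from \cite[Section 4.3]{Kiw07}, and Helou, Santos and Sim\~oes \cite{HSS16} both omit the gradient at the iterate and, in another variant, perturb the search direction. Their purpose is to avoid the differentiability check. Conclusions stronger than Clarke stationarity are known for methods that try a dense set of points or directions \cite{SW81,ABB22,GH26}, and \cite{VC12} uses nonnegativity of Rockafellar's derivative as the stationarity notion for direct search. Here every direction comes from the usual quadratic subproblem, and such directions need not be dense. The issue is to prove that they are rich enough.

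Section \ref{sec:prelim} develops the variational analysis. Section \ref{sec:alg} states the algorithm and gives the convergence theorem, two corollaries and two examples. Section \ref{sec:end} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We follow \cite{RW98}. The closed Euclidean unit ball is $\bB$, and $B_\delta(x)$ is the open ball of radius $\delta$ about $x$. The polar of a cone $K$ is $K^*=\{h\mid \ip{w}{h}\le0\ \forall\, w\in K\}$. Throughout the paper we assume
\begin{center}
$\cH_0$: \emph{$f:\Rn\to\R$ is continuous, and differentiable almost everywhere.}
\end{center}

The regular, limiting and horizon subdifferentials are $\rsd f$, $\partial f$ and $\partial^\infty f$. The Clarke normal cone $\bar N$ to the epigraph of $f$ at $(x,f(x))$ is the closed convex cone generated by $\partial f(x)\times\{-1\}$ and $\partial^\infty f(x)\times\{0\}$. The Clarke subdifferential and its horizon cone are
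\[
\csd f(x)=\{w\mid (w,-1)\in\bar N\},\qquad \hcsd f(x)=\{w\mid (w,0)\in\bar N\}.
\]
Thus $\csd f(x)+\hcsd f(x)\subset\csd f(x)$, and $\csd f(x)$ is empty exactly when $\partial f(x)$ is. The function $f$ is directionally Lipschitz at $x$ if and only if $\hcsd f(x)$ is pointed \cite[8.49, 9.42]{RW98}.

The regular subderivative $\hat df(x)$ is the function whose epigraph is $\bar N^*$. A \emph{descent direction} at $x$ is a vector $h\ne0$ with $\hat df(x)(h)<0$. We use the following standard facts; see \cite[6.28, 6.36, 8.17, 8.23, 8.49]{RW98} and, for the last one, \cite{Roc79}.

\begin{thm}[Regular Subderivatives]\label{thm:basic}
Let $C=\csd f(x)$ and $K=\hcsd f(x)$.
\begin{enumerate}[label=(\roman*)]
\item $\hat df(x)(h)\le c$ if and only if for each $\zeta>0$ there is an $r>0$ with the following property. For all $z\in B_r(x)$ and $s\in(0,r)$, some $h'\in h+\zeta\bB$ satisfies $f(z+sh')\le f(z)+s(c+\zeta)$.
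\item If $C\neq\emptyset$, then $\hat df(x)(h)=\sup_{w\in C}\ip{w}{h}$. If $C=\emptyset$, then $\hat df(x)$ equals $-\infty$ on $K^*$ and $+\infty$ elsewhere.
\item If $C\ne\emptyset$ and $q\in\intr K^*$, there is an $M$ such that $f(z+sq)\le f(z)+Ms$ for all $z$ near $x$ and all small $s>0$.
\end{enumerate}
\end{thm}

By (ii), there is no descent direction at $x$ if and only if
\begin{equation}\label{eq:stat}
0\in\csd f(x),\qquad\text{or}\qquad \csd f(x)=\emptyset\ \text{ and }\ \hcsd f(x)=\Rn .
\end{equation}

\subsection{Descent Directions}
A non-Lipschitz function may increase along the ray in a descent direction. It does decrease at nearby points, and the next lemma finds them at any prescribed small distance. We need this because the line search tries only a discrete set of step lengths.

\begin{lem}[Descent on Spheres]\label{lem:sphere}
Let $\norm{h}=1$ and $\hat df(x)(h)<-a<0$, and let $\eta>0$. For all small $t>0$ there is a unit vector $e$ with $\norm{e-h}\le\eta$ and $f(x+te)\le f(x)-at$.
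\end{lem}

\begin{proof}
Take a real $c$ with $\hat df(x)(h)\le c<-a$. Choose $0<\zeta<\min\{1,\eta\}/2$ with $c+\zeta\le-a(1+\zeta)$, and let $r$ be as in Theorem \ref{thm:basic}(i). Let $T$ be the closed convex cone generated by $h+\zeta\bB$. For $t<r$, let $z$ maximize $\ip{h}{\cdot}$ over the compact set
\[
Z=\{z\in x+(T\cap t\bB)\mid f(z)\le f(x)-a\norm{z-x}\},
\]
which contains $x$. Suppose $\norm{z-x}<t$. For small $s>0$ there is an $h'\in h+\zeta\bB$ with $f(z+sh')\le f(z)-a\norm{sh'}$. Then $z+sh'\in Z$ by the triangle inequality, and $\ip{h}{h'}>0$ contradicts maximality. So $e=(z-x)/t$ is a unit vector in $T$, and hence $\norm{e-h}\le2\zeta$.
\end{proof}

Let $\Gamma_\delta(x)$ be the essential range of $\nabla f$ on $B_\delta(x)$. That is, $v\in\Gamma_\delta(x)$ if $\{z\in B_\delta(x)\mid\nabla f(z)\in V\}$ has positive measure for every neighborhood $V$ of $v$. This set is closed and contains $\nabla f(z)$ for almost every $z\in B_\delta(x)$. Gradients are regular subgradients, so for $v^j\in\Gamma_{1/j}(x)$ we have
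\begin{equation}\label{eq:limits}
\begin{aligned}
v^j\to v\quad&\Longrightarrow\quad v\in\partial f(x),\\
\norm{v^j}\to\infty,\ \ v^j/\norm{v^j}\to u\quad&\Longrightarrow\quad u\in\partial^\infty f(x).
\end{aligned}
\end{equation}

We say that $f$ is \emph{absolutely continuous on lines} (ACL) near $x$ if there is a closed ball about $x$ such that, for every direction, $f$ is absolutely continuous on almost every chord of the ball in that direction. Locally Lipschitz functions have this property, and so do continuous functions in $W^{1,1}_{\rm loc}$. It is implied by the absolute continuity hypothesis of \cite[Corollary 6.1]{BLO02}.

\begin{lem}[Gradients and Subderivatives]\label{lem:grad}
Let $q\in\Rn$. Suppose that $f$ is ACL near $x$, or that $\csd f(x)\ne\emptyset$ and $q\in\intr(\hcsd f(x))^*$. Then, for every $\delta>0$,
\[
\hat df(x)(q)\le\sup\{\ip{v}{q}\mid v\in\Gamma_\delta(x)\}.
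\]
\end{lem}

\begin{proof}
Call the supremum $c$. We may assume that $c<\infty$ and $q\ne0$. Work in a small ball about $x$. By Fubini's theorem, on almost every chord parallel to $q$ the function $s\mapsto f(z+sq)$ has derivative at most $c$ almost everywhere. Under the first hypothesis this function is absolutely continuous on almost every chord. Under the second, it becomes nonincreasing when $Ms$ is subtracted, by Theorem \ref{thm:basic}(iii). In both cases its increments are at most the integrals of its derivative. Hence $f(z+sq)\le f(z)+cs$ for $s\ge0$ on almost every chord, and on every chord by continuity. Now apply Theorem \ref{thm:basic}(i).
\end{proof}

\subsection{Perturbed Gradients and Subgradient Approximation}
For $\sigma\ge0$ set
\[
\Gamma^\sigma_\delta(x)=\{v+\sigma\norm{v}b\mid v\in\Gamma_\delta(x),\ b\in\bB\}.
\]
The set of \emph{attainable vectors} is
\[
\cA^\sigma_\delta(x)=\cl\left\{\proj_{\conv\{v^1,\dots,v^{n+1}\}}(0)\ \middle|\ v^1,\dots,v^{n+1}\in\Gamma^\sigma_\delta(x)\right\}.
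\]
It grows with $\sigma$ and with the ball $B_\delta(x)$. Moreover,
\begin{equation}\label{eq:subset}
\emptyset\neq S\subset\Gamma^\sigma_\delta(x)\quad\Longrightarrow\quad \proj_{\cl\conv S}(0)\in\cA^\sigma_\delta(x).
\end{equation}
Indeed, call this projection $p$. By Carath\'eodory's theorem, there are sets of $n+1$ points of $S$ whose convex hulls come arbitrarily close to $p$. The shortest vectors $g$ of these hulls satisfy $\norm{g-p}^2\le\norm{g}^2-\norm{p}^2\to0$.

\begin{thm}[Approximation of the Shortest Subgradient]\label{thm:approx}
Suppose $C=\csd f(x)$ is nonempty, and let $p=\proj_C(0)$. Assume that $f$ is ACL near $x$ or that $-p\in\intr(\hcsd f(x))^*$. Then $p\in\cA^\sigma_\delta(x)$ for all $\delta,\sigma>0$. If $f$ is Lipschitz near $x$, this also holds for $\sigma=0$.
\end{thm}

\begin{proof}
Let $S=\Gamma^\sigma_\delta(x)\cap C$. We first show that
\begin{equation}\label{eq:claim}
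\text{for each $q$ near $-p$ there is a $v\in S$ with }\ip{v}{q}\ge\ip{p}{q}.
\end{equation}
Since $\hat df(x)(q)\ge\ip{p}{q}$, Lemma \ref{lem:grad} gives $v^j\in\Gamma_{1/j}(x)$ with $\ip{v^j}{q}\ge\ip{p}{q}-1/j$. If these vectors have a cluster point $v$, as they must in the Lipschitz case, then $v\in\Gamma_\delta(x)\cap C$ by \eqref{eq:limits}, and $v$ is as required.

Otherwise, along a subsequence, $\norm{v^j}\to\infty$ and $v^j/\norm{v^j}\to u\in\partial^\infty f(x)$ with $\ip{u}{q}\ge0$. The vector $v=p+\norm{v^j}u$ lies in $C$ and satisfies $\ip{v}{q}\ge\ip{p}{q}$. Since $\norm{v-v^j}=o(\norm{v^j})$, it lies in $\Gamma^\sigma_\delta(x)$ for large $j$. This proves \eqref{eq:claim}. In particular $S\ne\emptyset$.

Suppose $p\notin\cl\conv S$. Then $\sup_{v\in S}\ip{v-p}{q^0}<0$ for some $q^0$. As $S\subset C$, we also have $\ip{v-p}{-p}\le0$ on $S$. So $q=-p+\lambda q^0$ violates \eqref{eq:claim} for small $\lambda>0$. Therefore $p\in\cl\conv S\subset C$, which makes $p$ the shortest vector in $\cl\conv S$. Apply \eqref{eq:subset}.
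\end{proof}

The next lemma also covers an empty subdifferential.

\begin{lem}[Attainable Descent Directions]\label{lem:descent}
Suppose there is a descent direction at $x$. Assume that $f$ is ACL near $x$, or that all three conditions in \eqref{eq:BL} fail at $x$. Then for all $\delta,\sigma>0$ there is a nonzero $p\in\cA^\sigma_\delta(x)$ with
\[
\hat df(x)(-p/\norm{p})\le-\norm{p}.
\]
\end{lem}

\begin{proof}
If $\csd f(x)\neq\emptyset$, its shortest vector works, by Theorems \ref{thm:basic}(ii) and \ref{thm:approx}. So let $\csd f(x)=\emptyset$. Then $f$ is ACL near $x$. If $0\notin\cl\conv\Gamma_{\delta'}(x)$ for some $\delta'\le\delta$, the shortest vector of this set works, by \eqref{eq:subset} and Lemma \ref{lem:grad}.

It remains to treat the case where $0\in\cl\conv\Gamma_{1/j}(x)$ for all $j$. Since $\partial f(x)=\emptyset$, \eqref{eq:limits} shows that the least norm in $\Gamma_{1/j}(x)$ tends to infinity. For large $j$, the origin also lies in the closed convex hull of the normalized elements of $\Gamma_{1/j}(x)$. Otherwise some $q$ would satisfy $\ip{v}{q}\le-\norm{v}\le-1$ on $\Gamma_{1/j}(x)$. Carath\'eodory's theorem and compactness now give, along a subsequence, vectors $v^{j,1},\dots,v^{j,l}\in\Gamma_{1/j}(x)$ with $l\le n+1$, and weights $\lambda_i>0$, such that
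\[
v^{j,i}/\norm{v^{j,i}}\to u^i\in\partial^\infty f(x),\qquad \sum_{i=1}^l\lambda_iu^i=0 .
\]
Let $h$ be a unit descent direction. By Theorem \ref{thm:basic}(ii), $\hat df(x)(h)=-\infty$ and $\ip{u^i}{h}\le0$ for all $i$. The displayed relation then forces $\ip{u^i}{h}=0$. For large $j$, the vectors $-h+\norm{v^{j,i}}u^i$ belong to $\Gamma^\sigma_\delta(x)$. They lie in the hyperplane $\ip{\cdot}{h}=-1$, and their convex combination with weights proportional to $\lambda_i/\norm{v^{j,i}}$ is $-h$. So $p=-h$ is the shortest vector in their convex hull.
\end{proof}

\subsection{Definable Functions}
We say that $f$ is \emph{definable near $x$} if its restriction to a closed ball about $x$ is definable in an o-minimal structure on the real field. Semialgebraic functions are the basic example. We use the monotonicity theorem and definable choice from \cite{DM96}. By the former, a continuous definable function is piecewise monotone and $C^1$ on every segment, so it is ACL.

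We also use the projection formula of Bolte, Daniilidis, Lewis and Shiota \cite[Proposition 4 and Corollary 9]{BDLS07}. The domain of a lower semicontinuous definable function $f$ has a finite partition into definable $C^1$ manifolds $X$, on each of which $f$ is $C^1$, such that
\begin{equation}\label{eq:proj}
\ip{w}{\tau}=D(f|_X)(y)\,\tau\qquad\text{for all } y\in X,\ w\in\csd f(y),\ \tau\in T_yX .
\end{equation}
The following lemma applies this formula along a curve of minimizers over balls. Such curves are a familiar device in semialgebraic optimization; see, e.g., \cite{Pham20}.

\begin{lem}[Subgradients Along a Curve of Minimizers]\label{lem:curve}
Let $f$ be definable near $x$, and suppose $x$ is not a local minimizer. Set $\mu(r)=\min_{x+r\bB}f-f(x)$. There are $r_0>0$, a unit vector $e^0$ and a curve $y:(0,r_0)\to\Rn$ with the following properties.
\begin{enumerate}[label=(\roman*)]
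\item $\mu$ is $C^1$ on $(0,r_0)$, $\norm{y(r)-x}=r$, and $f(y(r))=f(x)+\mu(r)$.
\item $\csd f(y(r))\neq\emptyset$, and its shortest vector $p(r)$ satisfies $0<\norm{p(r)}\le-\mu'(r)$.
\item Both $(y(r)-x)/r$ and $-p(r)/\norm{p(r)}$ tend to $e^0$ as $r\downarrow0$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume $x=0$ and $f(0)=0$. For small $r>0$ the function $\mu$ is definable, nonincreasing and negative, and $\mu(0+)=0$. By the monotonicity theorem it is $C^1$ with $\mu'<0$ on some interval $(0,r_0)$. Hence every minimizer over $r\bB$ has norm $r$. Select one, $y(r)$, definably. After reducing $r_0$, the curve $y$ is $C^1$ and lies in a single manifold $X$ of the above partition. Each coordinate of $y'(r)$ has a limit in $[-\infty,\infty]$ as $r\downarrow0$. By l'H\^opital's rule, $y(r)/r$ has the same limit, which is therefore a unit vector $e^0$.

We have $f(z)\ge\mu(\norm{z})$, with equality at $z=y(r)$. It follows that $\mu'(r)y(r)/r\in\rsd f(y(r))$, so $p(r)$ exists and $\norm{p(r)}\le-\mu'(r)$. By \eqref{eq:proj}, $\ip{p(r)}{y'(r)}=\mu'(r)<0$. Thus $p(r)\ne0$, and the unit vector $h(r)=-p(r)/\norm{p(r)}$ satisfies $\ip{h(r)}{y'(r)}\ge1$. Consequently
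\[
\norm{h(r)-y'(r)}^2\le\norm{y'(r)}^2-1\to0 . \qedhere
\]
\end{proof}

\section{The Perturbed Gradient Sampling Algorithm}\label{sec:alg}

Given a nonzero vector $g^k$, write $d^k=-g^k/\norm{g^k}$, and call $t>0$ \emph{acceptable} if
\[
f(x^k+td^k)<f(x^k)-\beta t\norm{g^k}.
\]

\noindent\rule{\textwidth}{1pt}

\noindent\textbf{The PGS Algorithm} (Perturbed Gradient Sampling)

\noindent\rule{\textwidth}{1pt}

\noindent\textbf{Initialization:} Choose a point $x^0$ of differentiability of $f$, numbers $\eps_0,\nu_0>0$ and $\beta,\gamma,\theta_\eps,\theta_\nu\in(0,1)$, a sample size $m\ge n+1$, an error level $\sigma\in[0,1)$, and a probability $\pi\in[0,1]$.

\noindent\textbf{For $k=0,1,\dots$ do}
\begin{enumerate}[label=(\roman*)]
\item Set $(\eps_{k+1},\nu_{k+1})=(\eps_k,\nu_k)$. With probability $\pi$, independently of the past, perform (iii) and then (iv). Otherwise perform (ii) and then (iv).
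\item \emph{Standard iteration.} Draw $x^{k,1},\dots,x^{k,m}$ independently and uniformly from $x^k+\eps_k\bB$, and put $v^{k,i}=\nabla f(x^{k,i})$. Let $g^k$ be the shortest vector in $\conv\{\nabla f(x^k),v^{k,1},\dots,v^{k,m}\}$. If $\norm{g^k}\le\nu_k$, set $t_k=0$ and $(\eps_{k+1},\nu_{k+1})=(\theta_\eps\eps_k,\theta_\nu\nu_k)$. Otherwise let $t_k$ be the largest acceptable element of $\{1,\gamma,\gamma^2,\dots\}$.
\item \emph{Perturbed iteration.} Draw $(x^{k,i},b^{k,i})$, $i=1,\dots,m$, independently and uniformly from $(x^k+\eps_0\bB)\times\bB$, and put
\[
v^{k,i}=\nabla f(x^{k,i})+\sigma\norm{\nabla f(x^{k,i})}b^{k,i}.
\]
Let $g^k$ be the shortest vector in $\conv\{v^{k,1},\dots,v^{k,m}\}$. Let $t_k$ be the largest acceptable element of $\{1,\gamma,\dots,\gamma^k\}$. If there is none, or if $g^k=0$, set $t_k=0$.
\item If $t_k=0$, set $x^{k+1}=x^k$. Otherwise set $x^{k+1}=x^k+t_kd^k$. If $f$ is not differentiable there, replace this point by a point of differentiability within distance $\min\{t_k,\eps_k\}$ of it such that $f(x^{k+1})<f(x^k)-\beta t_k\norm{g^k}$.
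\end{enumerate}
\textbf{End for}

\noindent\rule{\textwidth}{1pt}

\begin{rem}
For $\pi=0$ this is the algorithm of \cite{BL21} with zero termination tolerances, except in two respects. The samples need only be points of differentiability, and we do not stop when $\nabla f(x^k)=0$, since such a point need not be a minimizer.
\end{rem}

\begin{rem}
Under $\cH_0$ the algorithm is almost surely well defined. The sampled gradients exist with probability one. The line search in (ii) is finite because $\ip{\nabla f(x^k)}{d^k}\le-\norm{g^k}$. The replacement in (iv) exists by continuity, and any measurable rule may be used to select it.
\end{rem}

\subsection{Convergence}
All of the probability theory is contained in the next lemma.

\begin{lem}[Recurrence]\label{lem:rec}
With probability 1, every cluster point $\bx$ of $\{x^k\}$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $\pi>0$ and $v^1,\dots,v^m\in\Gamma^\sigma_{\eps_0/2}(\bx)$, then $x^k\to\bx$ and $v^{k,i}\to v^i$, $i=1,\dots,m$, along some subsequence of perturbed iterations.
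\item If $\pi<1$, $\bar\eps=\inf_k\eps_k>0$ and $v^1,\dots,v^m\in\Gamma_{\bar\eps/2}(\bx)$, the same holds along some subsequence of standard iterations.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a type of iteration, and open balls $V_0,\dots,V_m$ with rational centers and radii. Let $E_k$ be the event that iteration $k$ has this type, $x^k\in V_0$, and $v^{k,i}\in V_i$ for all $i$. Let $P_k$ be its probability conditional on the history before iteration $k$. This is an explicit function of $x^k$ and $\eps_k$. By L\'evy's form of the Borel--Cantelli lemma \cite[Theorem 4.3.4]{Dur19}, almost surely $E_k$ occurs infinitely often if $\sum_kP_k=\infty$. There are countably many choices of type and balls, so we may fix a run for which this implication holds for all of them.

In case (a), take any such balls with $\bx\in V_0\subset B_{\eps_0/2}(\bx)$ and $v^i\in V_i$. By the definition of $\Gamma^\sigma_{\eps_0/2}(\bx)$, each set
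\[
\{(z,b)\in B_{\eps_0/2}(\bx)\times\bB\mid\nabla f(z)+\sigma\norm{\nabla f(z)}b\in V_i\}
\]
has positive measure. These sets do not depend on $k$, and they lie in the sampling region whenever $x^k\in V_0$. So $P_k$ is bounded away from zero for infinitely many $k$, and $E_k$ occurs infinitely often. Shrinking the balls gives the subsequence. The proof of (b) is the same, with $B_{\bar\eps/2}(\bx)$ in place of $B_{\eps_0/2}(\bx)$, using $\bar\eps\le\eps_k\le\eps_0$.
\end{proof}

\begin{lem}[No Acceptable Step at a Cluster Point]\label{lem:cluster}
Let $\pi>0$. With probability 1, every cluster point $\bx$ satisfies
\begin{equation}\label{eq:nostep}
f(\bx+te)\ge f(\bx)-\beta t\norm{p}
\end{equation}
for all $t\in\{1,\gamma,\gamma^2,\dots\}$, all nonzero $p\in\cA^{\sigma/2}_{\eps_0/2}(\bx)$, and all unit vectors $e$ with $\norm{e+p/\norm{p}}\le\sigma/2$.
\end{lem}

\begin{proof}
Let $Q$ be the plane rotation taking $-p/\norm{p}$ to $e$, or the identity if these agree. Then $\norm{Q-I}\le\sigma/2$. If $\norm{v'-v}\le(\sigma/2)\norm{v}$, then
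\[
\norm{Qv'-v}\le\norm{v'-v}+\norm{Qv-v}\le\sigma\norm{v}.
\]
Rotations preserve shortest vectors of convex hulls, so $Qp=-\norm{p}e$ lies in $\cA^\sigma_{\eps_0/2}(\bx)$. The shortest vector in the convex hull of $m$ points depends continuously on the points, and points may be repeated. Lemma \ref{lem:rec}(a) and a diagonal argument therefore give a subsequence of perturbed iterations along which $x^k\to\bx$ and $g^k\to-\norm{p}e$.

Suppose \eqref{eq:nostep} fails. By continuity of $f$, the step $t$ is acceptable for all large $k$ in this subsequence. Then $t_k\ge t$ and $f(x^{k+1})\le f(x^k)-\beta t\norm{p}/2$ infinitely often. This is impossible, because $f(x^k)$ decreases to $f(\bx)$.
\end{proof}

\begin{thm}[Convergence: $\sigma>0$]\label{thm:main}
Let $f$ satisfy $\cH_0$, and let $\{x^k\}$ be generated by the PGS Algorithm with $\sigma>0$ and $\pi>0$. With probability 1, every cluster point $\bx$ of $\{x^k\}$ has the following properties.
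\begin{enumerate}[label=(\Alph*)]
\item At least one of the conditions in \eqref{eq:BL} holds.
\item If $f$ is ACL near $\bx$, then
\[
\hat df(\bx)(h)\ge0\qquad\text{for all }h\neq0 .
\]
In particular, $0\in\csd f(\bx)$ if $\csd f(\bx)\neq\emptyset$ or $\hcsd f(\bx)\ne\Rn$, and so whenever $f$ is directionally Lipschitz at $\bx$. If also $\pi<1$, then $\nu_k\downarrow0$ and $\eps_k\downarrow0$.
\item If $f$ is definable near $\bx$, then $\bx$ is a local minimizer of $f$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix a run for which the conclusions of Lemmas \ref{lem:rec} and \ref{lem:cluster} hold.

Suppose that (A) fails, or that $f$ is ACL near $\bx$ and has a descent direction there. In either case Lemma \ref{lem:descent} gives a nonzero $p\in\cA^{\sigma/2}_{\eps_0/2}(\bx)$ with $\hat df(\bx)(-p/\norm{p})\le-\norm{p}$. Apply Lemma \ref{lem:sphere} with $\beta\norm{p}<a<\norm{p}$, $\eta=\sigma/2$ and $t=\gamma^j$ for a large $j$. The resulting vector $e$ violates \eqref{eq:nostep}. This proves (A) and the inequality in (B). The statement about $\csd f(\bx)$ follows from \eqref{eq:stat}.

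To complete (B), let $\pi<1$, and suppose $(\eps_k,\nu_k)$ is eventually equal to a constant $(\bar\eps,\bar\nu)$. We have $0\in\cl\conv\Gamma_{\bar\eps/2}(\bx)$, since otherwise separation and Lemma \ref{lem:grad} would give a descent direction. So the convex hull of some $v^1,\dots,v^m\in\Gamma_{\bar\eps/2}(\bx)$ contains a vector shorter than $\bar\nu$. By Lemma \ref{lem:rec}(b), $\norm{g^k}<\bar\nu$ in infinitely many standard iterations. Each of them reduces $\nu_k$, a contradiction.

Finally, suppose $f$ is definable near $\bx$ and $\bx$ is not a local minimizer. We use the notation of Lemma \ref{lem:curve}. Choose $t=\gamma^j<\min\{r_0,\eps_0/2\}$ so small that $f$ is definable on $\bx+t\bB$ and both vectors in part (iii) of that lemma are within $\sigma/4$ of $e^0$ for all $r\le t$. By the mean value theorem, $\mu(t)=t\mu'(r)$ for some $r\in(0,t)$. Set
\[
p=p(r),\qquad e=(y(t)-\bx)/t .
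\]
Then $\norm{e+p/\norm{p}}\le\sigma/2$. Since $f$ is ACL near $y(r)$, Theorem \ref{thm:approx} gives
\[
p\in\cA^{\sigma/2}_{t-r}(y(r))\subset\cA^{\sigma/2}_{\eps_0/2}(\bx).
\]
But
\[
f(\bx+te)-f(\bx)=t\mu'(r)\le-t\norm{p}<-\beta t\norm{p},
\]
which contradicts \eqref{eq:nostep}.
\end{proof}

\begin{cor}[Spectral Functions]
Let $A:\Rn\to\mathbb{C}^{N\times N}$ be real analytic, and let $f(x)$ be the spectral abscissa or the spectral radius of $A(x)$. If $\sigma,\pi>0$, then with probability 1 every cluster point of the PGS iterates is a local minimizer of $f$.
\end{cor}

\begin{proof}
Both spectral functions are continuous and semialgebraic in the matrix. The restriction of $A$ to a closed ball is definable in the o-minimal structure of globally subanalytic sets \cite{DM96}. So $f$ is continuous and definable near every point. Definable functions are differentiable almost everywhere, and Theorem \ref{thm:main}(C) applies.
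\end{proof}

For Lipschitz definable functions, exact gradients already give more than Clarke stationarity.

\begin{cor}[Convergence: $\sigma=0$]\label{cor:exact}
Let $f$ satisfy $\cH_0$, and let $\sigma=0$ and $\pi>0$. With probability 1, every cluster point $\bx$ near which $f$ is Lipschitz and definable satisfies $0\in\rsd f(\bx)$.
\end{cor}

\begin{proof}
Suppose $0\notin\rsd f(\bx)$, and use Lemma \ref{lem:curve}. By definability and l'H\^opital's rule, $\mu'(r)$ and $\mu(r)/r$ have a common limit $-\lambda$ as $r\downarrow0$. Here $\lambda>0$ because $0\notin\rsd f(\bx)$. Lipschitz continuity gives $\lambda<\infty$ and $f(\bx+te^0)=f(\bx)-\lambda t+o(t)$. Fix $t=\gamma^j$ with $f(\bx+te^0)<f(\bx)-\beta\lambda t$.

For small $r$, Theorem \ref{thm:approx} gives $p(r)\in\cA^0_{\eps_0/2}(\bx)$. So \eqref{eq:nostep} yields
\[
f\big(\bx-tp(r)/\norm{p(r)}\big)\ge f(\bx)+\beta t\mu'(r).
\]
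Letting $r\downarrow0$ contradicts the choice of $t$.
\end{proof}

For instance, Nesterov's coercive function $\frac14|x_1-1|+\sum_{i<n}\big|x_{i+1}-2|x_i|+1\big|$ has $2^{n-1}$ Clarke stationary points, but $0\in\partial f(x)$ only at its minimizer \cite{GO12}. By Corollary \ref{cor:exact}, the iterates converge to that minimizer almost surely.

\subsection{Two Examples}
The first example shows that (B) is false for $\sigma=0$. It applies to every $\pi\in[0,1]$, and so to the algorithm of \cite{BL21}.

\begin{example}[Exact Gradients]\label{ex:exact}
Given $\beta$, we construct a continuous ACL function on $\R^2$ that is $C^1$ on an open set of full measure and has a descent direction at every point, although every run with $\sigma=0$ converges.

Let $R=20/\beta$, and define
\[
s_j(y)=\min_{z\in2^j\mathbb{Z}}\big(R|y-z|-z\big),\qquad
\phi(x)=\inf_{j\in\mathbb{Z}}\big[s_j(x_2)+4R\max\{|x_1|-2^j,0\}\big].
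\]
Each $s_j$ is piecewise affine with slopes $\pm R$. Also $s_j\le s_{j+1}$ and $-y\le s_j(y)\le-y+2^jR$. Hence $\phi$ is Lipschitz and $\phi(x)\ge-x_2$, with equality on the axis $x_1=0$.

Off the axis, let $j_0$ be least with $2^{j_0}\ge|x_1|$. The term $j_0$ in the infimum is at most $-x_2+2R|x_1|$. So the terms with $j>j_0$ or $2^j\le|x_1|/2$ can be discarded. Thus $\phi$ is locally piecewise affine off the axis, with $|\partial_1\phi|\le4R$ and $\partial_2\phi=\pm R$.

Let $\psi$ be continuous with $\psi(0)=0$, slope $40R\cdot9^j$ on $(10^{-j-1},10^{-j})$ for $j\ge0$, and slope $40R$ on $(1,\infty)$. Put $\psi(-s)=3\psi(s)$ for $s>0$, and let
\[
f(x)=\psi(x_1)+\phi(x).
\]
Off the axis, $(-\operatorname{sign}x_1,0)$ is a descent direction. Regular subgradients $w$ there have $|w_2|\le R$, and $|w_1|\to\infty$ as $x_1\to0$. Regular subgradients on the axis have $w_2=-1$. So on the axis $\partial f(x)\subset\R\times\{-1\}$ and $\partial^\infty f(x)\subset\R\times\{0\}$, which gives $\hat df(x)(0,1)\le-1$.

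Every gradient is $(a,\pm R)$ or $(-a',\pm R)$, where $a$ and $a'$ are within ten percent of numbers $40R\cdot9^j$ and $120R\cdot9^{j'}$, respectively. One of $a,a'$ is therefore at least twice the other. The line through $(a,R)$ and $(-a',-R)$ has distance
\[
\frac{R\,|a-a'|}{\sqrt{(a+a')^2+4R^2}}\ge\frac{R}{3\sqrt2}>\frac R5
\]
from the origin, and so does its mirror image. All other segments joining two gradients are at distance at least $R$. In the plane, a nonzero shortest vector of a polygon lies on a segment joining two vertices. So $g^k=0$ or $\norm{g^k}\ge R/5$.

Since $\norm{x^{k+1}-x^k}\le2t_k$, we get $f(x^k)-f(x^{k+1})\ge2\norm{x^{k+1}-x^k}$. If $\ell_k$ is the length of the path up to $x^k$, then
\[
f(x^0)-2\ell_k\ge f(x^k)\ge-x^k_2\ge-x_2^0-\ell_k .
\]
Hence $\ell_k$ is bounded, and the iterates converge.
\end{example}

\begin{example}[A Singular Function]\label{ex:cantor}
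Let $c$ be the Cantor function, extended by $c(s+1)=c(s)+1$, and let $f(x)=16c(x_1)-x_1-x_2$. This function is continuous, directionally Lipschitz, and $C^1$ on an open set of full measure. Its gradient is $(-1,-1)$ wherever it exists, and $(0,1)$ is a descent direction everywhere.

If $\sigma\le1/2$, every search direction has $d_1^k\ge1/8$. Take the replacements in line (iv) on the search ray, which is possible here. With $\ell_k$ as above,
\[
0\ge f(x^k)-f(x^0)\ge16(\ell_k/8-1)-\sqrt2\,\ell_k .
\]
So the iterates converge, and the ACL hypothesis cannot be dropped from (B). Since $f$ has a single gradient but is not locally Lipschitz, the example also shows that smoothness on an open set of full measure cannot replace absolute continuity in \cite[Theorem 3]{BL21}. We have not used that result.
\end{example}

\section{Concluding Remarks}\label{sec:end}

For directionally Lipschitz ACL functions, the perturbed iterations exclude both nonstationary alternatives in \eqref{eq:BL}. This answers, for that class, the question in \cite{BL21} about modifying the search direction. The same modification reaches the nonsymmetric spectral functions, where it gives local minimality with no assumption on eigenvalue multiplicities.

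The results have three limitations. First, like those of \cite{Kiw07,BL21}, they are asymptotic. The favorable samples have positive probability, but we give no lower bound for it, and so no rate. Second, for general ACL functions (B) allows the second case of \eqref{eq:stat}, where the Clarke subdifferential is empty and the regular subderivative is $+\infty$ in every nonzero direction. This cannot happen at a cluster point near which $f$ is definable or directionally Lipschitz. Third, our proof needs the perturbed iterations to use a radius bounded away from zero, although that radius may be arbitrarily small. It would be useful to know whether an adaptive rule can send this radius and the error level to zero while preserving (C).

\end{document}
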